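# An Exponential Online-Offline Communication Gap in Information-Theoretically Private Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Private collaborative learning protocols shorten their data-dependent (online) communication by first running a data-independent offline phase. We determine how large the saving can be. We consider Boolean functions, honest-but-curious users, a fixed message schedule, and small constant error and leakage. For three users and one adversary, we give an explicit polynomial identity check, on inputs of $\mathrm{poly}(m)$ bits, whose optimal online communication is $\Theta(\log m)$ bits and whose optimal total communication is $m\pm O(\log m)$ bits. The lower bound covers interactive and nonlinear protocols with unlimited computation, free public randomness, and free pairwise keys. It also applies when a trusted dealer supplies the offline messages. The gap extends to every fixed number of users, three or more, with an honest majority; when two or more users may collude, we use a partial function. We also show that no Boolean function has more than an exponential gap.**

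***Index Terms*— Privacy-preserving distributed computing, information-theory, online-offline trade-offs, communication lower bounds.**

## I. Introduction

Coded computing lets several data owners train a model while hiding their datasets from any small coalition, without computational assumptions [1], [2]. Its main cost is communication. The SCALR framework of Lu, Sami, and Güler [3] reduces this cost by splitting the protocol in two. An offline phase, which never looks at the data, distributes coded random masks. An online phase then uses the masks for training. With $N$ users, the online traffic falls from quadratic point-to-point communication to linear broadcast communication, while the offline traffic remains quadratic.

This design is presented as an online-offline trade-off, but it does not show that anything must be traded. Indeed, the PICO framework of the same authors has linear communication overall [4]. Two basic questions remain. Is a long offline phase ever *necessary* for a short online phase? If so, how much can it save? Under an honest majority, users can multiply secrets without any preparation, so one might expect the saving to be bounded by a function of $N$.

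We show that the saving can be exponential, already for $N=3$. Throughout, users are honest but curious, the message schedule is fixed, and the error probability and leakage are at most a small constant. Our contributions are the following.

- **An exponential gap.** For three users and one adversary, we construct a total Boolean function with optimal online communication $\Theta(\log m)$ and optimal total communication $m\pm O(\log m)$. Its input length and the running time of our protocols are polynomial in $m$ (Theorem 4).
- **A trade-off that survives large online slack.** For every fixed $0<\eta<1$, a version of the function on $n$-bit inputs has an $O(\log n)$-bit online phase. Yet every private protocol needs either $n^{\Omega(\eta)}$ online bits or $\Omega(n^{1/(2+2\eta)})$ offline bits, even with a trusted dealer (Theorem 2 and Corollary 1).
- **The largest possible saving.** Fix $N\ge3$ users and $1\le T<N/2$ adversaries. Among possibly partial Boolean functions with online communication at most $c$, the largest total communication is $2^{\Theta(c)}$ (Theorems 3 and 5).

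Our function checks a secret-shared product of two polynomials against a third polynomial under a private shift. It is not logistic regression, and we do not claim that the particular offline phase of SCALR is necessary. The results show that a general method for removing offline phases must sometimes increase communication exponentially.

**TABLE I.** Communication for the three-user function of Theorem 4.

| Setting | Bits |
|---|---|
| No privacy, total | $O(\log m)$ |
| Private, online phase only | $\Theta(\log m)$ |
| Private, offline and online together | $m\pm O(\log m)$ |

## II. Related Work

*Secure computation with preprocessing* goes back to Beaver [5]. One-time truth tables make the online communication linear in the input length, using exponentially long correlated randomness [6]. Our protocol borrows their device of pointing into a randomly rotated table. Couteau [7] obtains communication sublinear in the size of a layered circuit with polynomial preprocessing. TurboPack [8] saves a factor of $N$ online under an honest majority. These are upper bounds, and they do not show that the preprocessing is needed.

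*Lower bounds* are known for three-party computation [9], for gate-by-gate protocols [10], and for statistically secure protocols with or without preprocessing [11]. The last of these has recently been extended to the random oracle model [12]. For a fixed number of users with free shared randomness, we know of no earlier super-constant gap between online and total communication.

The closest result is due to Hiwatashi and Nuida [13]. They prove that perfectly secure two-party computation can require exponentially long correlated randomness when the online communication is exactly optimal. Their bound is larger than ours in terms of the input length. Ours tolerates constant error and leakage, and it continues to hold when the online phase is exponentially longer than necessary.

In two-server private information retrieval, very short answers force long queries [14]. That bound vanishes once answers have logarithmic length, and subpolynomial total communication is achievable [15]. Without privacy, Newman's theorem replaces any dealer by $O(\log n)$ shared bits [16]. We make shared randomness free, so it plays no part in our gap.

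*Our proof* uses the theorem of Kelley and Meka that spread sets cannot correlate strongly with sums of dense sets [17], which rests on almost-periodicity [18], [19], [20]. We partition sets in the manner of [21], [22], [23]. Reducing protocols for sums to linear measurements is an established idea [24]. The short code [25] suggested designing a space in which only sparse combinations of point evaluations are useful. What is new here is the separating function, and the argument that privacy together with a short offline phase prevents users from finding matching evaluation points.

## III. System Model

There are $N$ users, joined by private point-to-point links. User $j$ holds an input $\mathcal D_j$. The users wish to compute a bit $F(\mathcal D)$, where $\mathcal D=(\mathcal D_1,\ldots,\mathcal D_N)$. The function is *total* if it is defined on all combinations of inputs, and *partial* otherwise. Logarithms are to base two.

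The users have a public random string, a secret random key for each pair of users, and private coins. These strings are free, have arbitrary finite lengths, and are independent of one another and of the inputs.

A protocol has an offline phase of $C_{\rm off}$ bits followed by an online phase of $C_{\rm on}$ bits. The order, sender, and receiver of the bits are fixed in advance. An offline bit is an arbitrary function of the sender's random strings and the bits it has received. An online bit may also depend on the sender's input. At the end, every user outputs a bit. The *error* is the largest probability, over inputs, that some output differs from $F(\mathcal D)$.

### A. Threat Model

A set $\mathcal T$ of at most $T$ users follows the protocol and pools what it sees. We assume $1\le T<N/2$ and write $\mathcal H=[N]\setminus\mathcal T$. The view $\mathcal M_{\mathcal T}$ consists of the coalition's random strings and all bits it receives in both phases.

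### B. Information-Theoretic Privacy

The *leakage* is the supremum, over coalitions and input distributions, of

$$I(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\mid\mathcal D_{\mathcal T},F(\mathcal D)).\tag{1}$$

In [3], the corresponding quantity is required to be zero. Allowing positive leakage makes our lower bound stronger, and our protocols can make the leakage exponentially small. A protocol is *admissible* if its error and leakage are both at most $1/30$.

### C. Background and Challenges

We use the protocol of Ben-Or, Goldwasser, and Wigderson (BGW) [26] in the following form. For fixed $N$ and $T<N/2$, a Boolean circuit of size $s$, counting its inputs, can be evaluated without error using $O(s)$ bits. The view of any $T$ users can be sampled exactly from their circuit inputs and the output.

Proving a gap is difficult because a function with a short online phase is also easy without privacy. Ordinary communication lower bounds therefore cannot help. Neither can an argument that some user must transmit much information about its input. The lower bound has to account for communication that carries no information about the data.

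### D. Main Problem

Let $\mathrm{On}(F)$ be the minimum of $C_{\rm on}$, and $\mathrm{Tot}(F)$ the minimum of $C_{\rm on}+C_{\rm off}$, over admissible protocols for $F$. Offline messages can always be sent online instead, so $\mathrm{Tot}(F)$ is also the optimal communication without an offline phase. Our question is:

- For a fixed number of users, how much larger than $\mathrm{On}(F)$ can $\mathrm{Tot}(F)$ be?

## IV. The Shifted Product Check

Let $N=3$ and $T=1$. Fix integers $m,t$ with $4\le t\le2^{m/4}$. Let $\mathbb F=\mathbb F_{2^m}$, with trace $\mathrm{Tr}(x)=\sum_{j=0}^{m-1}x^{2^j}\in\mathbb F_2$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree less than $t$. For any polynomial $v$ and any $g\in\mathbb F$, write $v^g(x)=v(x+g)$.

For $0\le j<m$, let $\mathcal G_j$ be the $\mathbb F$-span of the functions $x\mapsto x^{a+b2^j}$ on $\mathbb F$, where $0\le a,b<t$. Put $\mathcal G=\mathcal G_0\times\cdots\times\mathcal G_{m-1}$. We regard $\mathcal P$ as a subspace of $\mathcal G$ through $v\mapsto(v,0,\ldots,0)$. For $p,q\in\mathcal P$, define the $\mathbb F_2$-bilinear product

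$$p\star q=\big(pq,\;pq^2,\;pq^4,\;\ldots,\;pq^{2^{m-1}}\big)\in\mathcal G.$$

By the small-bias construction of [27], there is an explicit sequence $(g_i)_{i\in\mathbb Z_L}$ in $\mathbb F$, with $L=O(m^2t^2)$, such that

$$\Big|\mathbb E_i\,(-1)^{\mathrm{Tr}(\mu g_i)}\Big|\le\frac1{100t}\qquad\text{for all }\mu\ne0.\tag{2}$$

The inputs are

$$\mathcal D_1=(y,p)\in\mathcal G\times\mathcal P,\qquad\mathcal D_2=v\in\mathcal P,\qquad\mathcal D_3=(z,q,i)\in\mathcal G\times\mathcal P\times\mathbb Z_L.$$

The *shifted product check* is the total function defined by

$$F_{m,t}(\mathcal D)=1\quad\Longleftrightarrow\quad y+z+p\star q=v^{g_i}.\tag{3}$$

Its first component compares a product of polynomials, masked by $y_0+z_0$, with a shifted copy of $v$. The other components allow the product to be tested with a few bits. The input length is $n=O(m^2t^2)$. The function can be computed in polynomial time by reducing exponents with $x^{2^m}=x$ and comparing coefficients.

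For $x,\mu,\nu\in\mathbb F$ and $e\in\mathcal G$, define the test bit

$$\chi_{x,\mu,\nu}(e)=\sum_{j=0}^{m-1}\mathrm{Tr}\big(\mu\nu^{2^j}e_j(x)\big).$$

**Lemma 1.** *Let $e=y+z+p\star q+v^{g_i}$ and $\chi=\chi_{x,\mu,\nu}$. Then*

$$\chi(e)=\chi(y)+\chi(z)+\mathrm{Tr}(\mu p(x))\,\mathrm{Tr}(\nu q(x))+\mathrm{Tr}(\mu\nu\,v(x+g_i)).\tag{4}$$

*If $e\ne0$ and $(x,\mu,\nu)$ is uniform, then $\chi(e)=1$ with probability at least $1/8$.*

*Proof:* Identity (4) follows from linearity and from $\sum_j(\nu q(x))^{2^j}=\mathrm{Tr}(\nu q(x))\in\mathbb F_2$.

Suppose $e_j\ne0$. If $j\le m/2$, then $e_j$ is given by a polynomial of degree at most $2t2^{m/2}$. If $j>m/2$, the same is true of $e_j^{2^{m-j}}$, because $x^{2^m}=x$ on $\mathbb F$. Hence $e_j(x)\ne0$ with probability at least $1-2t2^{-m/2}\ge1/2$.

For such an $x$, the sum $\sum_j\nu^{2^j}e_j(x)$ is a nonzero polynomial in $\nu$ of degree at most $2^{m-1}$. It is therefore nonzero with probability at least $1/2$. In that case $\chi(e)=1$ for half of the values of $\mu$. □

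The protocol runs $\kappa$ tests. By (4), users 1 and 3 need a point $x$ and user 2 needs $x+g_i$, while neither user 1 nor user 2 may learn $i$.

**Stage 1: Point Distribution.**

*(Offline):* User 3 draws independent uniform points $x_j\in\mathbb F$ for $j\in\mathbb Z_L$, and independent uniform rotations $\pi_1,\pi_2\in\mathbb Z_L$. It sends user 1 the table with $x_j$ in position $j+\pi_1$. It sends user 2 the table with $x_j+g_j$ in position $j+\pi_2$.

*(Online):* User 3 sends $i+\pi_1$ to user 1 and $i+\pi_2$ to user 2. They look up $x_i$ and $x_i+g_i$, respectively.

**Stage 2: Local Evaluation.** The public string supplies independent uniform triples $(\delta_l,\mu_l,\nu_l)\in\mathbb F^3$ for $l\in[\kappa]$. For each test $(x_i+\delta_l,\mu_l,\nu_l)$, each user computes its own bits in (4). There are at most two such bits per user.

**Stage 3: Secure Combination.** The users run BGW on the circuit that evaluates (4) for all $\kappa$ tests and outputs 1 exactly when all the results are zero.

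*Remark 1:* The offline phase can be replaced by one $m$-bit message. Users 1 and 3 read a uniform point $x$ from their key, and user 3 sends $x+g_i$ to user 2. We call this the *direct variant*.

## V. Theoretical Analysis

### A. Privacy and Correctness

Let $h_2$ denote the binary entropy function.

**Lemma 2.** *Suppose a protocol has error $\epsilon\le1/2$ and obtains its output from a final BGW evaluation with fresh coins. Suppose also that, for each coalition $\mathcal T$, the law of its view before that evaluation depends on the inputs only through $\mathcal D_{\mathcal T}$. Then the leakage is at most $h_2(\epsilon)$.*

*Proof:* Let $U$ be the earlier view and $W$ the output. The rest of the view can be sampled from $(\mathcal D_{\mathcal T},U,W)$. Moreover, $I(\mathcal D_{\mathcal H};U\mid\mathcal D_{\mathcal T},F)=0$. Thus (1) is at most

$$I(\mathcal D_{\mathcal H};U,W\mid\mathcal D_{\mathcal T},F)\le H(W\mid F)\le h_2(\epsilon).\qquad\square$$

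**Theorem 1 (Achievability).** *Let $N=3$, $T=1$, and $\kappa\ge6$. The protocol of Section IV computes $F_{m,t}$ with error at most $\epsilon=(7/8)^\kappa$, leakage at most $h_2(\epsilon)$, and*

$$C_{\rm on}=O(\log(mt)+\kappa),\qquad C_{\rm off}=O(m^3t^2).$$

*The direct variant has the same error and leakage bounds, with $C_{\rm on}=m+O(\kappa)$ and $C_{\rm off}=0$. Both run in time polynomial in $m,t,\kappa$.*

*Proof:* The tests are independent and uniform, so Lemma 1 gives the error bound. In Stage 1, each of users 1 and 2 sees a uniform table and an independent uniform position. In the direct variant, each sees one uniform point. User 3 receives nothing. Lemma 2 now gives the leakage bound. The tables take $2Lm$ bits, the positions take $2\lceil\log L\rceil$ bits, and the circuit has size $O(\kappa)$. □

### B. The Online-Offline Trade-Off

The following lower bound is our main technical result.

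**Theorem 2 (Trade-off).** *There is an absolute constant $t_0$ such that the following holds whenever $t_0\le t\le2^{m/4}$. Consider a three-user protocol for $F_{m,t}$ in the model of Section III. Suppose its error is at most $1/30$, and its leakage is at most $1/30$ for each of $\mathcal T=\{1\}$ and $\mathcal T=\{2\}$. Then*

$$C_{\rm on}>t^{1/20}\qquad\text{or}\qquad C_{\rm on}+C_{\rm off}>m-4\log t-20.\tag{5}$$

*Proof:* See Appendix C, which uses the tools of Appendices A and B. □

The proof shows that every protocol must, in effect, carry out Stage 1. From the input and view of each of users 1 and 2, we extract a short list of points in the algebraic closure of $\mathbb F$. Correctness forces the two lists to contain points that differ by $g_i$, with substantial probability. Privacy makes each list nearly independent of $i$. If the total communication is small, points that the users can match lie in a small set. By (2), a small set cannot support such matches for a random $i$.

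No privacy is required against user 3, so user 3 can play the part of a trusted dealer. The theorem therefore covers arbitrary correlated randomness, where only the strings given to users 1 and 2 are charged to $C_{\rm off}$.

**Corollary 1.** *Fix $0<\eta<1$ and let $t=\lceil m^\eta\rceil$. For $N=3$ and $T=1$, we have $\mathrm{On}(F_{m,t})=O(\log n)$. Every admissible protocol with $C_{\rm on}\le m^{\eta/20}$ has*

$$C_{\rm off}\ge(1-o(1))m=\Omega\big(n^{1/(2+2\eta)}\big).$$

*Proof:* Apply Theorem 1 with a large constant $\kappa$, and then Theorem 2. Here $m\le n=O(m^{2+2\eta})$. □

### C. The Largest Possible Saving

**Theorem 3 (The gap is at most exponential).** *Fix $N$ and $T<N/2$. Every total or partial Boolean function satisfies $\mathrm{Tot}(F)=O(2^{\mathrm{On}(F)})$.*

*Proof:* We use the standard enumeration of transcripts. Take an admissible protocol with $c$ online bits. Draw all its random strings from the public string, which also determines its offline messages.

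For every online transcript $\tau\in\{0,1\}^c$, each user determines locally whether it would send its bits of $\tau$ on receiving its incoming bits of $\tau$. Exactly one transcript passes all these checks. User 1 also determines its output for each $\tau$. Hence a circuit of size $O(2^c)$ on locally computed bits gives that user's output.

Evaluate the majority of five independent copies with BGW. The error is at most $10\cdot30^{-3}$, and by Lemma 2 the leakage is below $1/30$. □

**Theorem 4 (Exponential gap).** *Let $N=3$, $T=1$, and $F_m=F_{m,m^{20}}$. This total function has input length $O(m^{42})$ and, for all large $m$,*

$$\mathrm{On}(F_m)=\Theta(\log m),\qquad m-80\log m-20\le\mathrm{Tot}(F_m)\le m+O(1).$$

*Proof:* Theorem 1 with a large constant $\kappa$ gives both upper bounds. Since $t^{1/20}=m$, either alternative in (5) gives the lower bound on $\mathrm{Tot}(F_m)$. Theorem 3 then gives $\mathrm{On}(F_m)\ge\log m-O(1)$. □

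### D. Larger Networks

**Theorem 5.** *Fix $N\ge3$ and $1\le T<N/2$. There are explicit Boolean functions $F'_m$, on inputs of $\mathrm{poly}(m)$ bits, with $\mathrm{On}(F'_m)=\Theta(\log m)$ and $\mathrm{Tot}(F'_m)=m\pm O(\log m)$. They are total if $T=1$ and partial otherwise. Consequently, over possibly partial Boolean functions,*

$$\sup\{\mathrm{Tot}(F):\mathrm{On}(F)\le c\}=2^{\Theta(c)}.$$

*Proof:* The value of $F'_m$ is that of $F_m$, and users $4,\ldots,N$ have no input. If $T\ge2$, give users 1 and 2 additional inputs $i_1,i_2\in\mathbb Z_L$, and restrict the domain to $i_1+i_2=i$.

For the upper bounds, run either protocol of Theorem 1, with all $N$ users taking part in BGW. A coalition that contains user 3, or both users 1 and 2, knows $i$ from its inputs. Its view before Stage 3 is a function of $i$ and the random strings. The earlier view of any other coalition is independent of all inputs. Lemma 2 applies in both cases.

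For the lower bound, take an admissible protocol for $F'_m$ and let user 3 simulate users $3,\ldots,N$. If $T\ge2$, user 3 first sends a uniform $i_1$ to user 1 and $i-i_1$ to user 2. Each of these values alone is independent of the inputs. By the chain rule, the leakage to each of users 1 and 2 remains at most $1/30$. We obtain a three-user protocol for $F_m$ with $O(\log m)$ additional bits, and Theorem 2 applies. The remaining claims follow from Theorem 3. □

*Remark 2:* As in SCALR, the online phase can use broadcast only, by padding each message with a pairwise key. Conversely, a broadcast bit can be replaced by $N-1$ private bits. The exponential gap therefore persists when a broadcast is counted once.

*Remark 3:* Theorem 2 also holds under simulation-based privacy with statistical distance $1/20$. Privacy is used only to obtain (17), and the triangle inequality bounds the left side of (17) by twice the simulation error.

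## VI. Conclusion and Future Work

For a fixed number of honest-but-curious users with an honest majority, and with constant error and leakage, an offline phase can reduce the communication of a Boolean function exponentially, and no further. In our example, the users need very little information about one another's data. The expensive task is to align their evaluation points without revealing the shift, and almost all of that work can be done before the data arrive.

Three questions remain open. Our lower bound is smaller than the input length, and we do not know whether a nearly optimal online phase can force superpolynomial preprocessing. For $T\ge2$, we do not have a total function with an exponential gap. Finally, it would be useful to find such a gap for a standard training objective.

## Appendix A: Spread Sets

Unless stated otherwise, subspaces, codimensions, and ranks in the appendices are over $\mathbb F_2$.

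Let $S$ lie in a coset of a subspace $V$, and have density $\sigma$ in that coset. We call $S$ *$(k,r)$-spread in $V$* if $\sigma\ge2^{-k}$ and $S$ has density at most $2\sigma$ in every coset of every subspace $V'\le V$ of codimension at most $r$ in $V$.

**Lemma 3.** *Let $k,r$ be positive integers. Any subset of a coset of $\mathcal P$ can be partitioned into a remainder of size at most $2^{-k}|\mathcal P|$ and a collection of pieces. Each piece is $(k,r)$-spread in a subspace of codimension at most $kr$ in $\mathcal P$.*

*Proof:* Suppose the current set has density greater than $2^{-k}$. As long as possible, pass to a coset of relative codimension at most $r$ on which its density more than doubles. This happens at most $k$ times. The part of the set in the final coset is spread. Remove that part and repeat. □

We use the following almost-periodicity theorem [20, Theorem 3.2]. The restriction on the characteristic in that section of [20] serves a separate application and is not used in the proof of this theorem.

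**Fact 1.** *Let $A,S,E$ be subsets of a finite $\mathbb F_2$-vector space $V$, with $A$ and $S$ of density at least $\alpha$. For $0<\epsilon<1$, there is a subspace $V'$ of codimension $O(\epsilon^{-2}\log^2(2/(\epsilon\alpha))\log^2(2/\alpha))$ such that, for all $w\in V'$,*

$$\Big|\Pr_{y\in A,\,u\in S}[y+u+w\in E]-\Pr_{y\in A,\,u\in S}[y+u\in E]\Big|\le\epsilon.$$

The next lemma is a form of the theorem of Kelley and Meka [17]. We include their sifting argument to obtain the exact form we need.

**Lemma 4.** *There is an absolute integer $K\ge1$ with the following property. If $S\subseteq V$ is $(k,Kk^8)$-spread in $V$, then for all $a,c:V\to[0,1]$,*

$$\mathbb E_{y\in V,\,u\in S}[a(y)c(y+u)]\le8\,\mathbb E[a]\,\mathbb E[c]+2^{-k}.\tag{6}$$

*Proof:* Both sides are affine in each of $a$ and $c$. We may therefore take them to be indicators of sets $A$ and $Z$, of densities $\alpha$ and $\zeta$. Suppose (6) fails. Its left side is at most $\min(\alpha,\zeta)$, so $\alpha,\zeta>2^{-k}$.

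Let $\sigma$ be the density of $S$, and put

$$\phi(x)=\frac{\mathbb E_{y\in V}[1_A(y)1_S(x+y)]}{\alpha\sigma}.$$

The left side of (6) equals $\alpha\,\mathbb E[\phi1_Z]$, so the mean of $\phi$ on $Z$ exceeds 8. With $\ell=k+5$, convexity gives

$$\mathbb E[\phi^\ell]\ge2^{-k}8^\ell=32\cdot4^\ell.\tag{7}$$

Choose independent uniform $w_1,\ldots,w_\ell\in V$. Set $A'=\bigcap_j(A+w_j)$ and $S'=\bigcap_j(S+w_j)$. For every pair $(y,u)$,

$$\Pr[(y,u)\in A'\times S']=(\alpha\sigma\phi(y+u))^\ell.$$

Let $E=\{x:\phi(x)\ge4\}$. Let $X$ be the density of $A'\times S'$ in $V^2$, and let $Y$ be the density of those pairs in $A'\times S'$ whose sum is outside $E$. By (7), $\mathbb EX\ge2^{-2k\ell}$ and $\mathbb EY\le\mathbb EX/32$. Hence some choice of the $w_j$ has $X-16Y\ge2^{-2k\ell-1}$.

For this choice, $A'$ and $S'$ have densities $2^{-O(k^2)}$, and a uniform pair from $A'\times S'$ has its sum in $E$ with probability at least $15/16$. Apply Fact 1 with $\epsilon=1/16$ and average over $w\in V'$. We find a subspace $V'$ of codimension $O(k^8)$ and a coset of $V'$ in which $E$ has density at least $7/8$. The mean of $\phi$ on this coset is at least $7/2$.

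On the other hand, that mean is an average of the densities of $S$ in cosets of $V'$, divided by $\sigma$. For large enough $K$, spreadness bounds it by 2, a contradiction. □

## Appendix B: Functionals on Polynomials

A *functional* is an $\mathbb F_2$-linear map to $\mathbb F_2$. On an $\mathbb F$-vector space, every functional is the trace of a unique $\mathbb F$-linear map. For $V\le\mathcal P$, let $V^\perp$ be the space of functionals on $\mathcal P$ that vanish on $V$.

A nonzero polynomial $h$ *kills* a functional $\xi$ on $\mathcal P$ if $\xi$ vanishes on all multiples of $h$ in $\mathcal P$. Fix an integer $1\le\rho<t$. We call $\xi$ *simple* if some polynomial of degree at most $\rho$ kills it. For example, a functional that depends on only $\rho$ point evaluations is simple.

**Lemma 5.**

1. *If $V\le\mathcal P$ has codimension at most $s$, there is a polynomial $H_V$ of degree at most $s\rho$ that kills every simple functional in $V^\perp$.*
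2. *If $H$ and $H'$ both kill a nonzero functional and $\deg H+\deg H'\le t$, then they have a common root in the algebraic closure $\overline{\mathbb F}$.*

*Proof:* For the first claim, choose from the simple functionals in $V^\perp$ a basis of their span. It has at most $s$ members. The product of their killing polynomials, each of degree at most $\rho$, kills the whole span.

For the second claim, suppose $H$ and $H'$ are coprime. Given $v\in\mathcal P$, choose $u$ with $\deg u<\deg H'$ and $uH\equiv v\pmod{H'}$. Both $uH$ and $v-uH$ lie in $\mathcal P$, and they are multiples of $H$ and $H'$, respectively. The functional thus vanishes on every $v$, a contradiction. □

**Lemma 6.** *Let $\gamma$ be a functional on $\mathcal G$. If the bilinear form $(p,q)\mapsto\gamma(p\star q)$ has rank at most $\rho$, then the restriction of $\gamma$ to $\mathcal P$ is simple.*

*Proof:* There are $\mathbb F$-linear maps $\gamma_j$, $\varphi_l$, and $\psi_l$ such that

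$$\gamma(e)=\sum_j\mathrm{Tr}(\gamma_j(e_j)),\qquad\gamma(p\star q)=\sum_{l=1}^\rho\mathrm{Tr}(\varphi_l(p))\,\mathrm{Tr}(\psi_l(q)).$$

Replace $(p,q)$ by $(\mu p,\nu q)$. Since the resulting identity holds for every $\mu$, we obtain, for every $\nu\in\mathbb F$,

$$\sum_{j=0}^{m-1}\nu^{2^j}\gamma_j(pq^{2^j})=\sum_{j=0}^{m-1}\nu^{2^j}\sum_{l=1}^\rho\varphi_l(p)\psi_l(q)^{2^j}.$$

Both sides have degree less than $|\mathbb F|$ in $\nu$. Comparing the coefficients of $\nu$ gives

$$\gamma_0(pq)=\sum_{l=1}^\rho\varphi_l(p)\psi_l(q).$$

The polynomials of degree at most $\rho$ have dimension $\rho+1$ over $\mathbb F$. So one of them, $h\ne0$, satisfies $\varphi_l(h)=0$ for all $l$. Then $\gamma_0(hq)=0$ for all $q\in\mathcal P$, and $h$ kills the restriction of $\gamma$. □

The next lemma says that users 1 and 3 cannot cheaply predict a functional that is not simple.

**Lemma 7.** *Let $\xi$ be a functional on $\mathcal P$ that is not simple. For any $a,c:\mathcal G\times\mathcal P\to[0,1]$ and any fixed $u\in\mathcal P$,*

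$$\Big|\mathbb E\big[a(y,p)\,c(y+p\star q+u+w,\,q)\,(-1)^{\xi(w)}\big]\Big|\le2^{-\rho/2},$$

*where $y\in\mathcal G$ and $p,q,w\in\mathcal P$ are independent and uniform.*

*Proof:* Let $\hat a_p(\gamma)=\mathbb E_y[a(y,p)(-1)^{\gamma(y)}]$, and define $\hat c_q(\gamma)$ in the same way. Expand $c$ in characters and average over $y$ and $w$. The expectation becomes

$$\sum_{\gamma:\,\gamma|_{\mathcal P}=\xi}(-1)^{\gamma(u)}\;\mathbb E_{p,q}\big[\hat a_p(\gamma)\,\hat c_q(\gamma)\,(-1)^{\gamma(p\star q)}\big].$$

By Lemma 6, each bilinear form in this sum has rank greater than $\rho$. For a form $B$ of rank $R$, orthogonality of characters shows that the kernel $(-1)^{B(p,q)}$ has operator norm $2^{-R/2}$ under uniform measures. The absolute value of the sum is therefore at most

$$2^{-\rho/2}\sum_\gamma\big(\mathbb E_p\,\hat a_p(\gamma)^2\big)^{1/2}\big(\mathbb E_q\,\hat c_q(\gamma)^2\big)^{1/2}.$$

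By Cauchy–Schwarz and Parseval, this is at most $2^{-\rho/2}$. □

## Appendix C: Proof of the Trade-Off

Suppose, for a contradiction, that

$$C_{\rm on}\le t^{1/20},\qquad C:=C_{\rm on}+C_{\rm off}\le m-4\log t-20.\tag{8}$$

With $K$ from Lemma 4, set

$$k=C_{\rm on}+10,\quad r=Kk^8,\quad s_1=kr,\quad s_2=ks_1,\quad\rho=2(s_1+k+4).$$

Then $s_2\rho=O(k^{19})=O(t^{19/20})$. We choose $t_0$ large enough that

$$2s_2\rho\le t.\tag{9}$$

**Step 1: Two Input Distributions.** Choose $y,p,v,q,i$ independently and uniformly. Under the distribution $\mathsf P$, put $z=y+p\star q+v^{g_i}$. Under $\mathsf Q$, put $z=y+p\star q+v^{g_i}+w$, where $w\in\mathcal P$ is independent and uniform. Both symbols also include the randomness of the protocol.

The function equals 1 under $\mathsf P$. Under $\mathsf Q$, it equals 1 only if $w=0$. Writing $\mathrm{acc}$ for the event that user 3 outputs 1, we have

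$$\mathsf P[\mathrm{acc}]\ge\frac{29}{30},\qquad\mathsf Q[\mathrm{acc}]\le\frac1{30}+2^{-mt}.\tag{10}$$

**Step 2: Extracting Lists.** Let $C_j$ be the number of bits that user $j$ receives in both phases, so that $C_1+C_2\le C$. Fix $j\in\{1,2\}$, the random strings of user $j$, and any string of $C_j$ received bits. Call two inputs of user $j$ equivalent if they make it send the same bits. Using a fixed rule, partition every equivalence class as follows.

- For user 2, apply Lemma 3 with parameters $(k,r)$. Each piece $\beta$ is spread in a subspace $V_\beta$ of codimension at most $s_1$.
- For user 1, first split the class by the value of $p$ and by the coset $y+\mathcal P$. Apply Lemma 3 to each part with parameters $(k,s_1)$. Each piece $\alpha$ is spread in a subspace $V_\alpha\le\mathcal P$ of codimension at most $s_2$.

The remainders of any one class occupy at most a $2^{-k}$ fraction of that user's input space.

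The *list* of a piece with subspace $V$ is the set of roots in $\overline{\mathbb F}$ of a fixed choice of $H_V$ from Lemma 5. Let $\Lambda_j$ be the list of the piece containing the input of user $j$. If that input lies in a remainder, let $\Lambda_j$ be empty. By (9), $|\Lambda_j|\le t$. By construction, $\Lambda_j$ is a function of the input, random strings, and received bits of user $j$.

Let $\mathrm{col}$ be the event that the lists *collide*, meaning that $(\Lambda_1+g_i)\cap\Lambda_2\ne\varnothing$. Let $\mathrm{rem}$ be the event that one of the two inputs lies in a remainder.

**Step 3: Correctness Requires Collisions.** We show that

$$\mathsf P[\mathrm{acc}]\le\mathsf P[\mathrm{col}]+16\,\mathsf Q[\mathrm{acc}]+2^{-8}.\tag{11}$$

It suffices to prove this after conditioning on $i$ and on all random strings. This conditioning fixes the offline messages. Write $g=g_i$.

An online transcript $\tau\in\{0,1\}^{C_{\rm on}}$ occurs exactly when each user, on receiving its incoming bits of $\tau$, sends its outgoing bits of $\tau$. The inputs that produce $\tau$ and lead to acceptance therefore form a product $A_\tau\times B_\tau\times Z_\tau$. Here $A_\tau$ and $B_\tau$ are empty or are classes from Step 2, and $Z_\tau$ is a set of pairs $(z,q)$. The inputs of users 1 and 2 are uniform, so a union bound over $\tau$ gives

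$$\mathsf P[\mathrm{rem}]\le2\cdot2^{C_{\rm on}-k}=2^{-9}.\tag{12}$$

Fix $\tau$, and change variables to $u=v^g$. This is a linear bijection of $\mathcal P$. It maps each piece $\beta$ of $B_\tau$ to a set that is $(k,r)$-spread in $W_\beta=\{v^g:v\in V_\beta\}$. Let $b_\beta$ be the indicator of that set. Let $a_\alpha$ be the indicator of a piece $\alpha$ of $A_\tau$, and let $c$ be the indicator of $Z_\tau$. For a subspace $W\le\mathcal P$, define

$$\Phi(a,b,W)=\mathbb E\big[a(y,p)\,b(u)\,c(y+p\star q+u+w,\,q)\big],$$

where $y,p,q,u$ are uniform, $w$ is uniform in $W$, and all are independent.

Write $\alpha\sim\beta$ if the lists of the two pieces do not collide, and put $\bar a_\beta=\sum_{\alpha\sim\beta}a_\alpha$. Then

$$\mathsf P[\tau,\mathrm{acc},\neg\mathrm{rem},\neg\mathrm{col}]=\sum_\beta\Phi(\bar a_\beta,b_\beta,\{0\}),\qquad\mathsf Q[\tau,\mathrm{acc}]\ge\sum_\beta\Phi(\bar a_\beta,b_\beta,\mathcal P).$$

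We pass from $\{0\}$ to $\mathcal P$ in three moves.

*First move.* Condition on $p$, $q$, and the coset $y+W_\beta$. After translating the relevant cosets to $W_\beta$, apply Lemma 4. The product of means in (6) is exactly the value obtained by adding a uniform $w\in W_\beta$ to the first argument of $c$. Averaging gives

$$\Phi(\bar a_\beta,b_\beta,\{0\})\le8\,\Phi(\bar a_\beta,b_\beta,W_\beta)+2^{-k}\,\mathbb E[b_\beta].\tag{13}$$

*Second move.* Fix a piece $\alpha$, which fixes $p$, and fix $q$ and $u$. The nonnegative function

$$y\mapsto\mathbb E_{w\in W_\beta}\,c(y+p\star q+u+w,\,q)$$

is constant on cosets of $V_\alpha\cap W_\beta$. This subspace has codimension at most $s_1$ in $V_\alpha$. Since $\alpha$ is $(k,s_1)$-spread, the mean of the function on the piece is at most twice its mean on the surrounding coset of $V_\alpha$. Adding a uniform element of $V_\alpha$ to $y$ makes it uniform on that coset. Hence

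$$\Phi(a_\alpha,b_\beta,W_\beta)\le2\,\Phi(a_\alpha,b_\beta,V_\alpha+W_\beta).\tag{14}$$

*Third move.* Relative to the uniform measure on $\mathcal P$, the uniform measure on $V_\alpha+W_\beta$ has density $\sum_{\xi\in V_\alpha^\perp\cap W_\beta^\perp}(-1)^{\xi(w)}$. Therefore

$$\sum_{\alpha\sim\beta}\Phi(a_\alpha,b_\beta,V_\alpha+W_\beta)=\sum_{\xi\in W_\beta^\perp}\mathbb E\big[a_{\beta,\xi}(y,p)\,b_\beta(u)\,c(y+p\star q+u+w,\,q)\,(-1)^{\xi(w)}\big].$$

Here $w$ is uniform in $\mathcal P$, and $a_{\beta,\xi}$ is the sum of the $a_\alpha$ with $\alpha\sim\beta$ and $\xi\in V_\alpha^\perp$. The pieces are disjoint, so $0\le a_{\beta,\xi}\le1$. There are three kinds of terms.

- If $\xi=0$, the term is $\Phi(\bar a_\beta,b_\beta,\mathcal P)$.
- If $\xi$ is not simple, Lemma 7 bounds the term by $2^{-\rho/2}\mathbb E[b_\beta]$.
- If $\xi\ne0$ is simple, the term vanishes, as we now show.

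Suppose that $\xi\ne0$ is simple and lies in $V_\alpha^\perp\cap W_\beta^\perp$. Then $H_{V_\alpha}$ kills $\xi$. Shifting preserves degrees and divisibility, so $v\mapsto\xi(v^g)$ is a simple functional in $V_\beta^\perp$. It is killed by $H_{V_\beta}$, and hence $H_{V_\beta}^g$ kills $\xi$. By (9) and Lemma 5, the polynomials $H_{V_\alpha}$ and $H_{V_\beta}^g$ have a common root $\lambda$. Then $\lambda$ is in the list of $\alpha$ and $\lambda+g$ is in the list of $\beta$. The lists collide, so $a_{\beta,\xi}=0$.

Since $|W_\beta^\perp|\le2^{s_1}$ and $s_1-\rho/2=-k-4$, we conclude that

$$\sum_{\alpha\sim\beta}\Phi(a_\alpha,b_\beta,V_\alpha+W_\beta)\le\Phi(\bar a_\beta,b_\beta,\mathcal P)+2^{-k-4}\,\mathbb E[b_\beta].\tag{15}$$

Combine (13)–(15) and sum over $\beta$, using $\sum_\beta\mathbb E[b_\beta]\le1$. This gives

$$\mathsf P[\tau,\mathrm{acc},\neg\mathrm{rem},\neg\mathrm{col}]\le16\,\mathsf Q[\tau,\mathrm{acc}]+2^{1-k}.$$

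Summing over $\tau$ and adding (12) proves (11).

**Step 4: Privacy Limits Collisions.** We now drop the conditioning of Step 3, work under $\mathsf P$, and show that

$$\mathsf P[\mathrm{col}]\le\frac14.\tag{16}$$

Let $\Omega$ consist of the public string and the key shared by users 1 and 2. Keeping the input and random strings of user $j$ fixed, let $U_j$ be the union of its lists over all $2^{C_j}$ strings of received bits. Then $\Lambda_j\subseteq U_j$ and $|U_j|\le t2^{C_j}$. Given $\Omega$, the variables $U_1$, $U_2$, and $i$ are independent.

Put $\theta=2^{-C_1}/(100t)$, and define the set of *heavy* points

$$\Gamma=\{\lambda\in\overline{\mathbb F}:\mathsf P[\lambda\in U_2\mid\Omega]\ge\theta\}.$$

It depends only on $\Omega$, and $|\Gamma|\le t2^{C_2}/\theta\le100t^22^C$.

*Collisions outside $\Gamma$.* By independence and a union bound, $U_1+g_i$ meets $U_2\setminus\Gamma$ with probability at most $t2^{C_1}\theta=0.01$.

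*Collisions inside $\Gamma$.* Under $\mathsf P$, the function value is constant and $i$ is independent of $\mathcal D_j$ for $j=1,2$. The pair $(\Lambda_j,\Omega)$ is determined by $(\mathcal D_j,\mathcal M_{\{j\}})$. The leakage bound therefore gives

$$I(i;\Lambda_j\mid\Omega)\le I(i;\mathcal M_{\{j\}}\mid\mathcal D_j)\le\frac1{30}.$$

By the inequalities of Pinsker and Jensen,

$$\mathbb E_{\Omega,i}\;d_{\rm TV}\big(\mathsf P_{\Lambda_j\mid\Omega,i},\,\mathsf P_{\Lambda_j\mid\Omega}\big)\le\sqrt{\frac{\ln2}{60}}<0.11.\tag{17}$$

By maximal coupling, we can add lists $\Lambda'_1,\Lambda'_2$ to the probability space so that $\mathsf P[\Lambda'_j\ne\Lambda_j]\le0.11$ and the law of $\Lambda'_j$ given $(\Omega,i)$ is $\mathsf P_{\Lambda_j\mid\Omega}$. Their joint law may still depend on $i$.

Fix $\Omega$ and define finitely supported functions on $\overline{\mathbb F}$ by

$$f_1(\lambda)=\sqrt{\mathsf P[\lambda\in\Lambda_1\mid\Omega]},\qquad f_2(\lambda)=1_\Gamma(\lambda)\sqrt{\mathsf P[\lambda\in\Lambda_2\mid\Omega]}.$$

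With counting measure, $\|f_1\|_2^2\le t$ and $\|f_2\|_2^2\le t$. Two events occur together with probability at most the geometric mean of their probabilities. Hence

$$\mathsf P\big[(\Lambda'_1+g_i)\cap\Lambda'_2\cap\Gamma\ne\varnothing\mid\Omega\big]\le\mathbb E_i\sum_\lambda f_1(\lambda+g_i)f_2(\lambda)=\langle\mathsf Sf_1,f_2\rangle,$$

where $\mathsf Sf(\lambda)=\mathbb E_if(\lambda+g_i)$.

Let $\Pi$ be the orthogonal projection that averages a function over each additive coset of $\mathbb F$ in $\overline{\mathbb F}$. On each coset, the characters of $\mathbb F$ diagonalize $\mathsf S$, so (2) gives $\|\mathsf S-\Pi\|\le1/(100t)$. Since $f_2$ is supported on $\Gamma$, Cauchy–Schwarz on each coset gives $\|\Pi f_2\|_2^2\le2^{-m}|\Gamma|\,\|f_2\|_2^2$. Using (8),

$$\langle\mathsf Sf_1,f_2\rangle\le t\left(\frac1{100t}+\sqrt{2^{-m}|\Gamma|}\right)\le0.01+10t^22^{(C-m)/2}\le0.02.$$

Adding the contributions gives $\mathsf P[\mathrm{col}]\le0.01+0.22+0.02$, which is (16).

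**Combining Steps 1–4.** From (10), (11), and (16),

$$\frac{29}{30}\le\frac14+16\left(\frac1{30}+2^{-mt}\right)+2^{-8}<0.8.$$

This contradiction proves Theorem 2. □
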